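# Rates of Convergence in Nonparametric Discrete Choice Models with Unobserved Heterogeneity: Lower Bounds and Examples That Attain Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Briesch, Chintagunta and Matzkin (2010) give a consistent estimator for a choice model in which the subutility, the error distribution and the distribution of a scalar taste are all unknown. We ask how far consistency can be improved to a rate. We use a Lipschitz version of their model with one attribute, a subutility common to all products, an outside alternative, and heavy-tailed special regressors. The true errors are logit, the true taste density is smooth and positive, and the Lipschitz bound does not bind.

With two alternatives the optimal rate is always $1/\log N$. With more, it depends on the subutility, and smoothness is harmful. If the subutility is Gevrey of order $s$ in the taste, no procedure improves on $(\log N)^{-s}$; with three or more alternatives we construct examples where maximum likelihood attains this bound. With four or more, a piecewise smooth subutility whose kink moves with the taste gives maximum likelihood a polynomial rate. For an explicit series with coefficients of order $n^{-k}$, $k>5$, and three or more alternatives, the optimal rate is $N^{-1/(4k+3)}$ up to logarithms. There, not knowing the subutility more than squares the required sample size.

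JEL Classification Code: C14; C25; C35.

Keywords: Heterogeneity; Discrete Choice; Deconvolution; Lower Bounds

## 1. INTRODUCTION

Work on nonparametric heterogeneity in discrete choice has developed along several lines. One concerns identification. Briesch, Chintagunta and Matzkin (2010), henceforth BCM, let a scalar taste enter an unknown subutility nonadditively, as in Matzkin (2003). They identify the subutility together with the distributions of the taste and of the additive errors, and they prove that maximum likelihood is consistent. Fox and Gandhi (2016) and Allen and Rehbeck (2020) identify related models.

A second line concerns estimation when the form of the subutility is known. Gautier and Kitamura (2013) obtain polynomial rates for a linear index whose coefficients are all random. Fox, Kim and Yang (2016) study fixed grid estimators, and Li, Zhang and Bing (2026) study maximum likelihood for mixtures of logistic regressions. Escanciano (2020) shows that a likelihood that is smooth in the taste, as in the mixed logit, rules out regular root-$N$ estimation of the taste distribution function. His is the closest negative result known to us, and it does not determine a rate.

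A third line concerns deconvolution, on which BCM's identification argument rests. For errors as smooth as the logistic, rates are logarithmic (Carroll and Hall 1988, Fan 1991, Dedecker and Michel 2013). One might therefore expect the error distribution to settle the rate in BCM's model.

We show that it does so when one product is compared with an outside alternative, which is the comparison BCM use to recover the taste distribution. With more alternatives, the true subutility matters. The table gives the rates for $J$ alternatives under the assumptions of Section 2, with logit errors throughout.

| True subutility | $J=2$ | More alternatives |
|---|---|---|
| Analytic in the taste | $1/\log N$ | $1/\log N$, every $J$ |
| Series (1), $\lambda_n\propto\exp(-n^{1/s})$ | $1/\log N$ | $(\log N)^{-s}$, $J\ge3$ |
| Series (1), $\lambda_n\propto n^{-k}$, $k>5$ | $1/\log N$ | $N^{-1/(4k+3)}$ up to logarithms, $J\ge3$ |
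| Piecewise smooth with a moving kink | $1/\log N$ | at most $N^{-c}$, $J\ge4$ |

Every entry except the last is both an upper and a lower bound. The $1/\log N$ results adapt classical arguments. To our knowledge the faster rates, and the bounds that match them, are new.

Several ideas are borrowed. Treating the utilities of different products as repeated measurements of the taste follows Kotlarski (1967) and Hu and Schennach (2008). We pass from Chebyshev moments to distributions by extending a bound of Musco, Musco, Rosenblatt and Singh (2024). The doubling of $k$ in our exponent has a precedent in Delaigle, Hall and Meister (2008), where the unknown nuisance is an additive error distribution.

Section 2 sets out the model, Section 3 gives the lower bounds, and Section 4 gives the examples. Section 5 concludes. Proofs are in the Appendix.

## 2. THE MODEL

There are $d\ge1$ products and an outside alternative, so $J=d+1$. The outside alternative has utility zero, and product $j$ has utility
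$$v(x_j,\omega)-r_j+\eta_j .$$
Here $x_j\in X=[0,2]$ is an attribute and $\omega\in Y=[1,2]$ is the taste. The special regressor $r_j$ and the error $\eta_j$ are measured relative to the outside alternative, for which $r_0=\eta_0=0$. Let $F$ and $G$ be the distributions of $\eta$ and $\omega$, and let $\theta=(v,F,G)$. Stars denote true values. We observe $(x,r)$ and one choice for each of $N$ independent consumers. Fix $L\ge 2d+10$, and let $|\cdot|$ be the maximum norm.

ASSUMPTION 1: *The variables $x$, $r$, $\omega$ and $\eta$ are independent, and $x$ is uniform on $X^d$. The vector $r$ has a finite mean and a known density $q(r)\ge c(1+|r|)^{-b}$, for some $b,c>0$.*

ASSUMPTION 2: *The function $v:X\times Y\to[-4,4]$ is nondecreasing in $\omega$ and $L$-Lipschitz in each argument. It satisfies $v(0,\omega)=0$ and $v(1,\omega)=\omega$.*

ASSUMPTION 3: *Each $\eta_i-\eta_j$, $0\le i<j\le d$, has an $L$-Lipschitz distribution function, and $\Pr(|\eta|>t)\le Le^{-t/L}$ for $t>0$.*

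Assumption 1 quantifies BCM's large support condition. The two equalities in Assumption 2 are their Assumptions 4 and 6, and Lipschitz classes are the ones they propose for their consistency theorem. Let $\Theta$ be the set of all $\theta$ satisfying Assumptions 2 and 3, with $G$ any distribution on $Y$. The researcher knows only that $\theta^*\in\Theta$.

We call $\theta^*$ *regular* if three conditions hold:

- $F^*$ is the logit distribution.
- $G^*$ has a positive $C^\infty$ density on $Y$.
- $v^*$ has Lipschitz constants strictly below $L$.

Write $V(x)=v(x,\omega)$, and let $G_x$ be its distribution function, so that $G_1=G$. Our loss is
$$D(\theta,\theta')=\sup_{x\in X}\|G_x-G_x'\|_1 .$$
The $L^1$ distance between distribution functions is the Wasserstein distance, and for $G$ it is equivalent to BCM's metric. Comparing quantile functions shows that $\int|v(x,\omega)-v^*(x,\omega)|\,dG^*\le(1+L)D(\theta,\theta^*)$. Thus $D$ controls the subutility as well.

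Let $p_j(x,r;\theta)$ be the choice probabilities and $Q$ the distribution of $(x,r)$. The Hellinger distance $H$ is given by
$$H^2(\theta,\theta')=\sum_j\int\Big(\sqrt{p_j(x,r;\theta)}-\sqrt{p_j(x,r;\theta')}\Big)^2dQ .$$

A constant estimator is perfect at one parameter value, so a rate at a given $\theta^*$ needs a careful definition. As in Low (1997), we use confidence sets. Call $C_N\subset\Theta$ *honest* if $\liminf_N\inf_{\theta\in\Theta}\Pr_\theta(\theta\in C_N)\ge0.9$.

DEFINITION: *A sequence $\epsilon_N$ is attained at $\theta^*$ if some honest confidence set has $D$-diameter $O(\epsilon_N)$ with probability tending to one under $\theta^*$. It is a lower bound at $\theta^*$ if there are $c>0$ and $\theta_N\in\Theta$ such that, for large $N$, $H(\theta_N,\theta^*)\le1/(4\sqrt N)$ and the taste distribution of $\theta_N$ is at $L^1$ distance at least $c\epsilon_N$ from $G^*$.*

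In the second case the two sample distributions are within $1/4$ in total variation. Every honest set then has diameter at least $c\epsilon_N$ with probability at least $1/2$ under $\theta^*$, for large $N$. Every estimator of $G$ errs by at least $c\epsilon_N/2$, with probability at least $3/8$, under $\theta^*$ or under $\theta_N$.

Let $\hat\theta_N\in\Theta$ be BCM's maximum likelihood estimator, or any estimator whose likelihood is at least half the supremum. Lemma 1 shows that the ball
$$B_N=\{\theta\in\Theta: H(\theta,\hat\theta_N)\le N^{-1/(12d+3)}\}$$
is honest. A rate is *attained by maximum likelihood* if $B_N$ attains it. In that case $D(\hat\theta_N,\theta^*)=O_P(\epsilon_N)$.

## 3. LOWER BOUNDS

The first theorem gives a benchmark and shows that binary data cannot improve on it.

THEOREM 1: *Suppose that Assumptions 1–3 hold and $\theta^*$ is regular.*

*(a) For every $J$, the rate $1/\log N$ is attained at $\theta^*$ by maximum likelihood.*

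*(b) If $J=2$, then $1/\log N$ is a lower bound at $\theta^*$.*

Part (b) does not require $v^*$ to be smooth. Binary data involve one attribute value at a time, so the same rapid oscillation can be hidden in $G_x$ for every $x$ near 1.

With several products, the data also restrict joint distributions such as that of $(V(x),V(x'))$. The next bound holds nonetheless.

THEOREM 2: *Suppose that Assumptions 1–3 hold and $\theta^*$ is regular. Suppose also that $v^*$ is Gevrey of order $s\ge1$ in the taste: for some $B$,*
$$|\partial_\omega^i v^*(x,\omega)|\le B^{i+1}(i!)^s\quad\text{for all } i,\ x,\ \omega .$$
*Then $(\log N)^{-s}$ is a lower bound at $\theta^*$, for every $J$.*

The case $s=1$ includes the random coefficient model $v^*=x\omega$. Hence, over regular parameters as a whole, BCM's consistency theorem can be improved to the rate $1/\log N$ and no further.

## 4. EXAMPLES WITH FASTER RATES

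We first show that one kink can remove the logarithmic barrier.

ASSUMPTION 4: *There is a $C^3$ function $\tau:Y\to X$ with $\tau'\ne0$ such that, on $\tau(Y)\times Y$,*
$$v^*(x,\omega)=v_0(x,\omega)+v_1(x,\omega)\,(x-\tau(\omega))_+ ,$$
*where $v_0$ and $v_1$ are $C^3$ and $v_1(\tau(\omega),\omega)\neq0$ for all $\omega$.*

Each consumer then has a tipping point $\tau(\omega)$ at which marginal utility jumps. An example is $v^*=m(x\omega)$ with $m(t)=t-\frac12(t-2)_+$. This has the multiplicative form that BCM use in their application.

THEOREM 3: *Suppose that Assumptions 1–4 hold, $\theta^*$ is regular, and $J\ge4$. Then $N^{-c}$ is attained at $\theta^*$ by maximum likelihood, for a $c>0$ that depends only on $J$.*

The estimator is computed over all of $\Theta$ and is not told about the kink. The proof gives $c=1/(900J)$, which we have not tried to optimize.

We next give examples where the rate can be found exactly. Define the rescaled Chebyshev polynomials $P_n$ by $P_n(8\cos\varphi)=\cos n\varphi$, and let $e_n(x)=\sin(2\pi n^2x)\,1\{1\le x\le2\}$. Set
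$$v^*(x,\omega)=\min(x,1)\,\omega+\sum_{n\ge1}\lambda_ne_n(x)P_n(\omega).\tag{1}$$
Below, $\lambda>0$ is any constant small enough that $\sum n^2\lambda_n\le1/10$. Then $v^*$ satisfies Assumption 2 with Lipschitz constants below $L$, and it is strictly increasing in $\omega$ for $x>0$.

THEOREM 4: *Suppose that Assumptions 1–3 hold, $\theta^*$ is regular, $v^*$ is given by (1), and $J\ge3$.*

*(a) Let $\lambda_n=\lambda\exp(-n^{1/s})$ with $s\ge1$. Then $v^*$ is Gevrey of order $s$ in the taste, and the lower bound $(\log N)^{-s}$ is attained at $\theta^*$ by maximum likelihood.*

*(b) Let $\lambda_n=\lambda n^{-k}$ with $k>5$. Then $N^{-1/(4k+3)}$ is a lower bound at $\theta^*$, and $N^{-1/(4k+3)}(\log N)^C$ is attained there for some $C$.*

*(c) In case (b), if $\Theta$ is restricted by $v=v^*$, then $N^{-1/(2k+1)}(\log N)^C$ is attained at $\theta^*$.*

Part (a) shows that Theorem 2 is sharp for every $s$. Parts (b) and (c) measure the cost of leaving the subutility unspecified. Up to logarithms, accuracy $\epsilon$ takes $\epsilon^{-(4k+3)}$ observations, while $\epsilon^{-(2k+1)}$ suffice if $v^*$ is known. The confidence set in (b) is honest over all of $\Theta$, but it uses test functions chosen for this example.

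The upper bounds use only moments of the utilities of bounded order, which can be recovered without severe ill-posedness. Under $\theta^*$, certain linear functionals of the path $V(\cdot)$ equal or approximate $P_n(\omega)$, so they obey the Chebyshev recurrence. The mean squared residual of that recurrence is itself a moment of bounded order. It must therefore be small in any model that fits the data. Solving the recurrence then recovers moments of the taste of high order.

The lower bound in (b) exploits the fact that these residuals enter only through their squares. We gradually move the components of $v^*$ above frequency $T$ to much higher frequencies, nearly preserving their covariances. This opens a gap in which an oscillation of the taste density can be hidden.

## 5. CONCLUSIONS

In the version of BCM's model studied here, the best rate valid at all regular parameters is $1/\log N$. With one product and an outside alternative, no regular parameter does better. With more products the rate can be polynomial, so reducing the data to binary comparisons can raise the required sample size from a power of $1/\epsilon$ to an exponential in $1/\epsilon$.

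We do not know whether Theorem 3 holds for $J=3$, or whether maximum likelihood attains the exponent in Theorem 4(b). Our results do not cover panels, or binary choice between two taste-dependent alternatives, both of which occur in BCM's application.

## APPENDIX A: Theorem Proofs

Constants $c$ and $C$ may depend on $\theta^*$, $L$, $d$ and $q$, but not on $N$ or on the competing parameter $\theta$. For a random variable, $\|Z\|=(EZ^2)^{1/2}$. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure in the attributes. If $Z$ is a functional of the path $V(\cdot)$, then $Z^*$ is the same functional under $\theta^*$.

We use two classical facts. First, the $L^1$ distance between two distribution functions is the largest difference between their expectations of a 1-Lipschitz function. Second, Jackson's theorem: convolution with a suitable nonnegative even kernel approximates a periodic Lipschitz function within $C/T$ by a trigonometric polynomial of degree at most $T$, without increasing its Lipschitz constant.

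LEMMA 1: *$\inf_{\theta\in\Theta}\Pr_\theta(\theta\in B_N)\to1$.*

*Proof.* We use the standard bracketing argument (see Wong and Shen 1995). By Assumptions 2 and 3, the $p_j$ are Lipschitz in $(x,r)$, uniformly over $\Theta$. Also $\Pr(|r|>C/\epsilon)=O(\epsilon)$. Discretizing the remaining box splits $\Theta$ into $\exp(C\epsilon^{-3d})$ cells. Each cell has an envelope $u_j\ge p_j$ with $\sum_j\int(u_j-p_j)\,dQ\le\epsilon$ for all its members.

Let the data come from any $\theta^\circ\in\Theta$, and take $\epsilon=h^4/16$. If a cell contains a point at Hellinger distance more than $h$ from $\theta^\circ$, then
$$\sum_j\int\sqrt{u_jp_j^\circ}\,dQ\le1-h^2/2+\sqrt\epsilon=1-h^2/4 .$$
By Markov's inequality, $\hat\theta_N$ lies in that cell with probability at most $\sqrt2e^{-Nh^2/4}$. The sum over cells is at most $\sqrt2\exp(Ch^{-12d}-Nh^2/4)$, which tends to zero for $h=N^{-1/(12d+3)}$. ∎

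To show that maximum likelihood attains a rate, it is therefore enough to bound $D(\theta,\theta^*)$ whenever $H(\theta,\theta^*)\le2N^{-1/(12d+3)}$.

Let $w_i=e^{-r_i}/\sum_{l=0}^de^{-r_l}$. Call
$$\psi_{j,r}(z_1,\dots,z_d)=e^{z_j}\Big/\sum_{i=0}^dw_ie^{z_i},\qquad z_0=0,$$
a *logit kernel*.

LEMMA 2: *The logit kernels are analytic and uniformly bounded on $\{|\mathrm{Re}\,z|\le5,\ |\mathrm{Im}\,z|\le1\}$. If $F=F^*$ is logit, then*
$$H(\theta,\theta^*)\le C\sup_\psi\big\|E\psi(V(x_1),\dots,V(x_d))-E\psi(V^*(x_1),\dots,V^*(x_d))\big\|_2 .$$

*Proof.* On that set the denominator has real part at least $e^{-5}\cos1$. Next, $p_j=w_jE\psi_{j,r}$ and $p_j^*\ge e^{-8}w_j$. Now use $H^2\le\sum_j\int(p_j-p_j^*)^2/p_j^*\,dQ$ and $\sum_jw_j=1$. ∎

LEMMA 3: *Fix $s,B\ge1$. For each integer $p\ge2$ there is a $C^1$ function $\Psi$, supported in $[5/4,7/4]$, with $|\Psi|,|\Psi'|\le1$ and $\int|\Psi|\ge cp^{-s}$. It satisfies $|\int f\Psi'|\le Ce^{-p}$ whenever $|f^{(i)}|\le B^{i+1}(i!)^s$ on $Y$ for all $i$.*

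*Proof.* We use Ehrenpreis's cutoff. Let $\zeta$ be the convolution of the indicator of $[11/8,13/8]$ with $p+1$ centered uniform densities of half-width $1/(16(p+1))$. Then $\zeta$ is supported in $[5/4,7/4]$, equals one on $[23/16,25/16]$, and satisfies $|\zeta^{(i)}|\le(32p)^i$ for $i\le p$.

Put $T=e\,(B(2p)^s+32p)$ and $\Psi(t)=\zeta(t)\sin(Tt)/(2T)$. The size bounds follow directly. Leibniz's rule gives $|(f'\zeta)^{(p)}|\le B^2(T/e)^p$. Integrating $\int f\Psi'=-\int f'\Psi$ by parts $p$ times gives the last claim. ∎

For $\nu\le d$ and a multi-index $\alpha=(\alpha_1,\dots,\alpha_\nu)$, define functions on $X^\nu$ by
$$M_\alpha=E\prod_iV(x_i)^{\alpha_i},\qquad \mu_\alpha=E\prod_i(V(x_i)+\eta_i)^{\alpha_i}.$$
Throughout, $\alpha$ ranges over multi-indices of degree at most a fixed constant. For a test function $\chi$ and small $\delta>0$, consider the condition
$$|\langle\mu_\alpha-\mu_\alpha^*,\chi\rangle|\le\delta\|\chi\|_2\quad\text{for all such }\alpha.\tag{A1}$$

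LEMMA 4: *(a) If $H(\theta,\theta^*)\le h$ and $h$ is small, then (A1) holds for every $\chi$, with $\delta=h(\log(1/h))^C$.*

*(b) Let $\delta'=\delta^{2/(2+\nu)}$, and partition $X^\nu$ into equal cubes with side of order $\delta'$. If (A1) holds for their indicators, then $\sup|\mu_\alpha-\mu^*_\alpha|\le C\delta'$ and $\sup|M_\alpha-M^*_\alpha|\le C\delta'$. Moreover,*
$$M_\alpha-M_\alpha^*=\sum_{\beta\le\alpha}a_{\alpha\beta}(\mu_\beta-\mu_\beta^*)+\sum_{\beta\le\alpha}c_{\alpha\beta}M_\beta^*,\tag{A2}$$
*where the coefficients do not depend on $x$ and satisfy $|a_{\alpha\beta}|\le C$ and $|c_{\alpha\beta}|\le C\delta'$.*

*Proof.* (a) As a function of $r$, $p_0(x,r;\theta)$ is the distribution function of $(V(x_j)+\eta_j)_{j\le d}$. Let $\zeta$ be a smooth cutoff that equals one for $|r|\le1$ and zero for $|r|\ge2$. Put
$$K_\alpha(r)=(-1)^d\partial_1\cdots\partial_d[r^\alpha\zeta(r/R)],\qquad R=C\log(1/h).$$
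Fubini's theorem and the exponential tail bound give, uniformly over $\Theta$ and $x$,
$$\mu_\alpha=\int K_\alpha(r)\,p_0(x,r;\theta)\,dr+O(h).\tag{A3}$$
On $|r|\le2R$, both $|K_\alpha|$ and $1/q$ are bounded by powers of $R$. Since $\int(p_0-p_0^*)^2dQ\le4h^2$, the Cauchy–Schwarz inequality gives $\|\mu_\alpha-\mu_\alpha^*\|_2\le\delta$.

(b) The average of $\mu_\alpha-\mu_\alpha^*$ over a cube is $O(\delta\,\delta'^{-\nu/2})=O(\delta')$. This function is uniformly Lipschitz, so its supremum is $O(\delta')$.

By independence, $\mu=AM$, where $A$ is a unit triangular matrix whose entries are multiples of moments of $\eta$. Both $A$ and $A^{-1}$ are bounded. At $x=0$ the $\mu_\alpha$ are the moments of $\eta$, so $A-A^*=O(\delta')$. The remaining claims follow from
$$M-M^*=A^{-1}(\mu-\mu^*)+(A^{-1}A^*-I)M^*.\qquad∎$$

When its residuals vanish, part (b) of the next lemma is Theorem 1 of Musco et al. (2024), up to constants.

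LEMMA 5: *Let $W$ be a random variable with $|W|\le4$ and distribution function $G_W$. Let $f_0=1$, and let $f_1,\dots,f_T$ be square integrable, $T\ge2$. Define*
$$\rho_0=f_1-W/8,\qquad\rho_n=f_{n+1}+f_{n-1}-Wf_n/4,\qquad\Delta_n=Ef_n-\textstyle\int P_n\,dG^*.$$
*Then*

*(a) $\displaystyle\|f_n-P_n(W)\|\le2\sum_{j<n}\|\rho_j\|$;*

*(b) $\displaystyle\|G_W-G^*\|_1\le\frac CT+C\Big(\sum_{n=1}^T\frac{\Delta_n^2}{n^2}\Big)^{1/2}+C\log T\sum_{j<T}\frac{\|\rho_j\|}{j+1}$.*

*Proof.* Write $W=8\cos\varphi$ with $\varphi\in[\pi/3,2\pi/3]$. Induction on $n$ gives
$$f_n-P_n(W)=\sum_{j<n}\rho_j\,\frac{\sin((n-j)\varphi)}{\sin\varphi},\tag{A4}$$
which proves (a).

Let $g$ be 1-Lipschitz on $[-8,8]$. Jackson's theorem approximates $g(8\cos t)$ within $C/T$ by $g_T(t)=\sum_{n\le T}a_n\cos nt$, with $|g_T'|\le8$. In particular, $\sum n^2a_n^2\le C$.

For $m\le T$, the sum $\sum_{n\le m}na_ne^{int}$ is a constant multiple of the convolution of $g_T'$ with $\sum_{n=1}^me^{int}$. The latter has $L^1$ norm $O(\log T)$. Summation by parts therefore gives
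$$\Big|\sum_{j<n\le T}a_ne^{int}\Big|\le\frac{C\log T}{j+1}.$$
Finally,
$$\sum_na_n\Big(EP_n(W)-\int P_n\,dG^*\Big)=\sum_na_n\Delta_n-E\sum_na_n(f_n-P_n(W)).$$
Bound the first sum by Cauchy–Schwarz. In the second, insert (A4), sum over $n$ first, and use the preceding bound. ∎

### PROOF OF THEOREM 1:

(a) Let $H(\theta,\theta^*)\le h=2N^{-1/(12d+3)}$, and define $\delta$ as in Lemma 4(a). The argument that bounds $\sup|\mu_\alpha-\mu_\alpha^*|$ applies with $\nu=1$ and with $e^{itr_1}/(1+|t|)$ in place of $r^\alpha$. So the characteristic functions of $V(x)+\eta_1$ under $\theta$ and $\theta^*$ differ by at most $C(1+|t|)\delta^{2/3}$, for every $x$. Taking $x=0$ gives the same bound for $\eta_1$.

The logistic characteristic function is $\pi t/\sinh\pi t\ge e^{-\pi|t|}$. Hence
$$|Ee^{itV(x)}-Ee^{itV^*(x)}|\le C(1+|t|)e^{\pi|t|}\delta^{2/3}.$$
A 1-Lipschitz function on $[-4,4]$ extends by reflection to one of period 16. Jackson's theorem then gives $D(\theta,\theta^*)\le C/T+Ce^{2T}\delta^{2/3}$. Take $T=\lfloor\frac16\log(1/\delta)\rfloor$.

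(b) Take $\Psi$ from Lemma 3 with $s=1$, $p=\lceil\log N\rceil$, and $B$ large enough for all logit kernels. Let $\kappa(x)=(1-8L|x-1|)_+$, and put $G=G^*+\epsilon\Psi$ for a small fixed $\epsilon>0$.

For the following construction, extend $G^*$ affinely outside $Y$ to a $C^1$ increasing bijection of the line. Extend $v^*(x,\cdot)$ by constants. Put
$$A(x,\omega,t)=(G^*)^{-1}\big(G(\omega)-\epsilon\kappa(x)\Psi(t)\big).$$
This function is increasing in $\omega$, with Lipschitz constant $1+O(\epsilon)$. Its Lipschitz constants in $x$ and $t$ are $O(\epsilon)$. These bounds are uniform in $p$.

By the contraction principle, the equation $t=v^*(x,A(x,\omega,t))$ has a unique solution $t=v(x,\omega)\in[-4,4]$. It is nondecreasing in $\omega$, and its Lipschitz constants exceed those of $v^*$ by at most $O(\epsilon)$. Clearly $v(0,\omega)=0$. Also $v(1,\omega)=\omega$, because $A(1,\omega,\omega)=\omega$. So $\theta=(v,F^*,G)\in\Theta$ for small $\epsilon$.

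We claim that
$$G_x(t)=G_x^*(t)+\epsilon\kappa(x)\Psi(t).$$
Indeed, $v(x,\omega)\le t$ if and only if $v^*(x,A(x,\omega,t))\le t$, and $G(\omega)$ is uniform under $\theta$. This proves the claim when $\kappa(x)\Psi(t)=0$. Otherwise $t\in[5/4,7/4]$ and $|v^*(x,\omega)-\omega|\le1/8$ on $Y$. Then $\{\omega:v^*(x,\omega)\le t\}=(-\infty,\omega_t]$ with $\omega_t\in[9/8,15/8]$. The probability is therefore $G^*(\omega_t)+\epsilon\kappa(x)\Psi(t)$, as claimed.

Thus $E\psi(V(x))-E\psi(V^*(x))=\epsilon\kappa(x)\int\psi\Psi'=O(1/N)$. Lemma 2 gives $H(\theta,\theta^*)=O(1/N)$, while $\|G-G^*\|_1\ge c/\log N$. ∎

### PROOF OF THEOREM 2:

Let $f(\omega)=\psi(v^*(x_1,\omega),\dots,v^*(x_d,\omega))$ for a logit kernel $\psi$. Its $n$th Taylor coefficient is a sum of at most $C^n$ terms. Each term is a Taylor coefficient of $\psi$ of order $l\le n$, times $l$ Taylor coefficients of $v^*$ whose positive orders $n_i$ sum to $n$. By Lemma 2 and Cauchy's estimate, each term is at most $C^{n+1}\prod_i(n_i!)^{s-1}\le C^{n+1}(n!)^{s-1}$. So $|f^{(n)}|\le B_1^{n+1}(n!)^s$ for some $B_1$, uniformly in $x$ and $\psi$.

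Apply Lemma 3 with $B_1$ and $p=\lceil\log N\rceil$. Let $\theta=(v^*,F^*,G^*+\epsilon\Psi)$, with $\epsilon$ below the minimum of the density of $G^*$. Lemma 2 gives $H(\theta,\theta^*)=O(1/N)$, while $\|\epsilon\Psi\|_1\ge c(\log N)^{-s}$. ∎

### PROOF OF THEOREM 3:

*Step 1: Representing $P_n$.* Let $I=\tau(Y)$. For smooth $u$ supported in the interior of $I$, integration by parts gives $\int u''(x)v^*(x,\omega)\,dx=\mathcal Au(\omega)$, where
$$\mathcal Au(\omega)=v_1(\tau(\omega),\omega)\,u(\tau(\omega))+\int_Iu(x)\,\partial_x^2v^*(x,\omega)\,dx .$$
The derivative under the integral is taken off the curve $x=\tau(\omega)$, and is $C^1$ on each side of it. The integral operator thus maps bounded subsets of $C(I)$ to bounded, uniformly Lipschitz families, so it is compact. The first term is an isomorphism from $C(I)$ to $C(Y)$.

By the Fredholm alternative, $\mathcal A$ has closed range of finite codimension. Polynomials are dense in $C(Y)$, so this range and the polynomials of some fixed degree together span $C(Y)$. By the open mapping theorem,
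$$P_n=\mathcal Au_n+\pi_n\quad\text{on }Y,$$
where $\pi_n$ is a polynomial of that degree and $u_n$, $\pi_n$ are bounded uniformly in $n$. Since $|P_n'|\le Cn$ on $Y$, the equation also shows that $u_n$ is $Cn$-Lipschitz.

For small $b>0$, set $u_n$ to zero within $2b$ of the endpoints of $I$ and mollify at scale $b$. The result $u_{n,b}$ satisfies $|u_{n,b}''|\le Cb^{-2}$ and $\|u_{n,b}-u_n\|_2\le Cn\sqrt b$. Define
$$W=V(1),\qquad f_0=1,\qquad f_n=\int u_{n,b}''(x)V(x)\,dx+\pi_n(W).$$
The operator $\mathcal A$ is bounded from $L^2(I)$ to $L^2(G^*)$. Hence $\|f_n^*-P_n(W^*)\|\le Cn\sqrt b$.

*Step 2: Passing to a competing model.* Let $H(\theta,\theta^*)\le h=2N^{-1/(12d+3)}$, with $\delta$ as in Lemma 4(a). Let $Z$ be a linear combination of $V(x)$, the $f_n$ and the $Wf_n$, whose coefficients have bounded absolute sum.

Then $EZ$ and $EZ^2$ are integrals, against measures of mass $O(b^{-4})$, of moments of bounded degree in at most three attribute values. Since $d\ge3$, Lemma 4 applies with $\nu=3$. Choose $b=\delta^{2/25}$ and put $\xi=\delta^{1/25}=\sqrt b$. We obtain
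$$\|Z\|\le\|Z^*\|+Cb^{-2}\delta^{1/5}=\|Z^*\|+C\xi,\qquad|EZ-EZ^*|\le C\xi .$$
In Lemma 5, therefore, all $\|\rho_n\|$ and $|\Delta_n|$ are $O(T\xi)$. It follows that
$$\|G-G^*\|_1\le C/T+CT^2\xi,\qquad\|f_n-P_n(W)\|\le CT^2\xi\quad(n\le T).$$

Fix $x$. As in the proof of Lemma 5, $v^*(x,\cdot)$ is within $C/T$ of some $\sum_{n\le T}a_nP_n$ with $\sum|a_n|\le C$. Taking $Z=V(x)-\sum a_nf_n$ gives
$$\|V(x)-v^*(x,W)\|\le C/T+CT^2\xi .$$
Since $W$ has distribution $G$ and $v^*$ is Lipschitz, $D(\theta,\theta^*)\le C/T+CT^2\xi$. With $T\asymp\xi^{-1/3}$ this is $O(\delta^{1/75})=O(N^{-1/(900J)})$. ∎

### PROOF OF THEOREM 4:

Steps 1–4 prove the upper bounds, and Steps 5–7 prove the lower bounds. In Steps 1–3 we assume (A1) with $\nu=2$ and write $\ell=\log(1/\delta)$. There, integrals of the path $V$ are over $[1,2]$.

*Step 1: Identities satisfied by the true paths.* Define $f_0=1$ and
$$W=\int V,\qquad f_n=\frac2{\lambda_n}\int Ve_n,\qquad g_n=\frac1{\lambda_n}\int V^2e_n .$$
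Put $c_0=0$ and $c_m=\int V(x)\cos(2\pi mx)\,dx$ for $m\ne0$. Each $e_n$ is odd about $3/2$. So under $\theta^*$,
$$W^*=\omega,\qquad f_n^*=P_n(\omega),\qquad g_n^*=\omega P_n(\omega),\qquad c_m^*=0 .$$
Hence $z_0=f_1-W/8$ and $z_n=f_{n+1}+f_{n-1}-g_n/4$, $n\ge1$, vanish under $\theta^*$.

By Lemma 4(b), $Ez_0^2+Ez_1^2\le C\delta^{1/2}$. The sum $\sum_{2\le n<T}Ez_n^2$ is a fixed linear combination of nine terms $\langle M_\alpha-M_\alpha^*,\chi\rangle$, with $\alpha\le(2,2)$ and
$$\chi=\sum_{2\le n<T}\frac{e_{n+i}\otimes e_{n+i'}}{\lambda_{n+i}\lambda_{n+i'}},\qquad i,i'\in\{-1,0,1\}.\tag{A5}$$
Orthogonality gives $\|\chi\|_2\le CT^{1/2}\lambda_T^{-2}$. Also $|\langle M_\beta^*,\chi\rangle|\le CT$ for $\beta\le(2,2)$, because $\lambda_n^{-1}\int(V^*)^ae_n$ is bounded for $a=0,1,2$. So (A1) and (A2) give
$$\sum_{n<T}Ez_n^2\le C\big(T\delta^{1/2}+T^{1/2}\lambda_T^{-2}\delta\big).\tag{A6}$$

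For an integer $l$, take next
$$\chi(x,x')=\sum_{1\le n<T,\ n^2\ne l}\cos(2\pi(n^2-l)x)\cos(2\pi(n^2-l)x')\quad\text{on }[1,2]^2.\tag{A7}$$
Each value of $|n^2-l|$ occurs at most twice, so $\|\chi\|_2\le CT^{1/2}$. Here $\langle M_\beta^*,\chi\rangle=0$ for $\beta\le(1,1)$. Thus (A2) gives
$$\sum_{1\le n<T}Ec_{n^2-l}^2\le CT^{1/2}\delta.\tag{A8}$$

*Step 2: The residuals.* On $[1,2]$ write $V=W+V^e+V^o$, where $V^e$ is even and $V^o$ is odd about $3/2$. Then
$$g_n-Wf_n=\frac2{\lambda_n}\int V^eV^oe_n .$$
The Fourier coefficients of $V^e$ are the $c_m$. Since $V^o$ is bounded and Lipschitz on $[1,2]$, its $l$th coefficient is at most $C/(1+|l|)$. Therefore
$$\Big|\int V^eV^oe_n\Big|\le C\sum_l\frac{|c_{n^2-l}|}{1+|l|}.$$
We apply Cauchy–Schwarz twice. The terms with $|l|>\delta^{-2}$ contribute $O(\delta)$, because $\sum c_m^2\le C$. The square of the remaining sum is at most $C\ell\sum_{|l|\le\delta^{-2}}c_{n^2-l}^2/(1+|l|)$.

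The residuals of Lemma 5 are $\rho_0=z_0$ and $\rho_n=z_n+(g_n-Wf_n)/4$. Combining the last bounds with (A6) and (A8) gives, for $1\le T\le1/\delta$,
$$\sum_{n<T}\|\rho_n\|^2\le C\big(T\delta^{1/2}+\ell^2T^{1/2}\lambda_T^{-2}\delta\big).\tag{A9}$$

*Step 3: The loss.* Using (A2) with $\chi=e_n\otimes1$ gives
$$|\Delta_n|\le C(\delta/\lambda_n+\delta^{1/2}).\tag{A10}$$
Let $T\le1/\delta$ be a power of two. In Lemma 5(b), bound the last sum on each dyadic block by Cauchy–Schwarz and (A9). The sequence $n^{-1/4}\lambda_n^{-1}$ is eventually increasing, so
$$\|G_W-G^*\|_1\le C/T+C\ell^3\big(\delta^{1/4}+T^{-1/4}\lambda_T^{-1}\delta^{1/2}\big).$$

We now pass from $W$ to $V(x)$. Formula (1) extends $v^*(x,\cdot)$ to a uniformly Lipschitz function on $[-4,4]$. For $x\le1$, Lemma 4(b) gives $\|V(x)-xW\|\le C\delta^{1/4}$.

For $x\ge1$ and $m\le1/\delta$, the variable $V(x)-W-\sum_{n\le m}\lambda_ne_n(x)f_n$ is an integral of $V$ against a measure of mass $O(m)$. Under $\theta^*$ it is $O(m^{-4})$. By Lemma 4(b), its norm under $\theta$ is $O(m^{-4}+m\delta^{1/4})$. Lemma 5(a) and (A9) give $\lambda_n\|f_n-P_n(W)\|\le Cn\delta^{1/4}$. Hence
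$$\|V(x)-v^*(x,W)\|\le C(m^{-4}+m^2\delta^{1/4}),$$
which is $O(\delta^{1/6})$ for $m\asymp\delta^{-1/24}$. We conclude that
$$D(\theta,\theta^*)\le C\big(T^{-1}+\delta^{1/6}+\ell^3T^{-1/4}\lambda_T^{-1}\delta^{1/2}\big).\tag{A11}$$

*Step 4: The confidence sets.* In case (a), choose $T\asymp\ell^s$ with $T^{1/s}\le\ell/4$. Then (A11) is $O(\ell^{-s})$. By Lemmas 1 and 4(a), maximum likelihood attains $(\log N)^{-s}$.

In case (b), choose $T\asymp\delta^{-2/(4k+3)}$. Then (A11) is $O(\ell^3\delta^{2/(4k+3)})$. It remains to construct an honest set whose members satisfy the required instances of (A1) with $\delta=N^{-1/2}(\log N)^{C_0}$.

Steps 1–3 used (A1) only for degrees up to four and for the following test functions:

- the indicators of the squares in Lemma 4(b);
- the functions (A5) and (A7), with $T\le1/\delta$ and $|l|\le\delta^{-2}$;
- the functions $e_n\otimes1$, with $n\le1/\delta$.

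There are polynomially many in $N$, and each satisfies $\sup|\chi|\le C\sqrt N\|\chi\|_2$. For each $\alpha$ and $\chi$, take $K_\alpha$ from (A3) with $h=1/N$, and form the sample mean of
$$4\,\chi(x_1,x_2)\,K_\alpha(r)\,1\{\text{outside alternative chosen}\}/q(r).$$
Under any $\theta\in\Theta$, this variable has expectation $\langle\mu_\alpha,\chi\rangle+O(\|\chi\|_2/N)$. Its standard deviation is at most $(\log N)^C\|\chi\|_2$, and its absolute value is at most $\sqrt N(\log N)^C\|\chi\|_2$.

Let $C_N$ consist of those $\theta$ for which every $\langle\mu_\alpha,\chi\rangle$ is within $\delta\|\chi\|_2/2$ of the corresponding sample mean. For large $C_0$, Bernstein's inequality and a union bound show that its coverage tends to one uniformly over $\Theta$. When $\theta^*\in C_N$, every $\theta\in C_N$ satisfies (A1) for the listed functions. This proves the upper bound in (b).

For (c), restrict this set by $v=v^*$. Then $W=\omega$ and all $\rho_n$ vanish. Lemma 5(b) and (A10) give $D\le C(T^{-1}+T^{k-1/2}\delta+\delta^{1/2})$. Take $T\asymp\delta^{-2/(2k+1)}$.

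*Step 5: The lower bound in (a).* On a complex disc of radius $t\le1$ about a point of $Y$, $|P_n|\le e^{Cnt}$. Cauchy's estimate with $t=i/n$ gives $|P_n^{(i)}|\le(Cn)^i$ on $Y$ for $1\le i\le n$, and higher derivatives vanish. Since $\sum_nn^i\exp(-n^{1/s})\le C^{i+1}(i!)^s$, Theorem 2 applies.

*Step 6: The competing model in (b).* Use the variable $\varphi=\arccos(\omega/8)$. It ranges over a compact interval $I$ and has a smooth positive density $\gamma^*$. Fix nonzero smooth functions $\zeta,\zeta_1:I\to[0,1]$, supported in the interior of $I$, with $\zeta=1$ on the support of $\zeta_1$.

For a large integer $T$, let $U=T^3$ and define
$$\gamma=\gamma^*+\frac\epsilon T\big(\zeta_1\sin(10T\varphi)\big)',\qquad\vartheta_n=\frac\pi2\min\Big\{1,\frac{(n-T)_+}T\Big\},$$
$$b_n=\cos(\vartheta_n\zeta)+\sqrt{2\gamma^*/\gamma}\,\cos(U\varphi)\sin(\vartheta_n\zeta),$$
$$v(x,\omega)=\min(x,1)\,\omega+\sum_{n\le U/10}\lambda_ne_n(x)\cos(n\varphi)\,b_n(\varphi).$$
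Here $\epsilon>0$ is fixed and small enough that $\gamma\ge\gamma^*/2$. Let $G$ be the taste distribution under which $\varphi$ has density $\gamma$. Then $\|G-G^*\|_1\ge c/T$.

We have $b_n=1$ for $n\le T$, and always $|b_n|\le3$ and $|b_n'|\le CU$. So $v-v^*$ vanishes for $x\le1$, and its supremum and Lipschitz constants are $O(T^{4-k})$. Since $\partial_\omega v^*\ge1/2$ for $x\ge1$, the parameter $\theta=(v,F^*,G)$ belongs to $\Theta$ for large $T$.

It remains to prove
$$H(\theta,\theta^*)\le CT^{-2k-3/2}.\tag{A12}$$
Taking $T$ to be a large multiple of $N^{1/(4k+3)}$ then gives the lower bound.

*Step 7: Proof of (A12).* We use Lemma 2. All bounds below are uniform over logit kernels $\psi$.

Truncating (1) at $n\le U/10$ changes $v^*$ by $O(T^{3-3k})$. Let $S=\lfloor T^{0.98}\rfloor$, and let $u(x,\varphi)$ consist of $\min(x,1)\omega$ and the terms with $n\le S$. This part is common to $v$ and $v^*$. In both models, expand $\psi$ to second order about $(u(x_1,\varphi),\dots,u(x_d,\varphi))$. The remainder is $O(S^{3-3k})$. Since $k>5$, both errors are $O(T^{-2k-3/2})$.

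Let $g(x,\varphi)$ denote $\psi$, or any of its first or second partial derivatives, at the expansion point. Then $\partial_\varphi^pg=O(S^p)$ for each $p$. For $p\le4$ these derivatives are bounded, because $\sum n^4\lambda_n<\infty$.

Consider an integral $\int A(\varphi)e^{it\varphi}d\varphi$, with $A$ smooth and supported in the interior of $I$. Repeated integration by parts shows that it is smaller than every power of $1/T$ in either of two cases:

(i) $A^{(p)}=O(S^p)$ for each $p$, and $|t|\ge T/2$;

(ii) $A^{(p)}=O(T^p)$ for each $p$, and $|t|\ge U/2$.

Call such integrals negligible. Their sums with weights $\lambda_n$ or $\lambda_n\lambda_m$ are also negligible. We compare the two expansions order by order, with indices $S<n,m\le U/10$.

*Order zero.* The function $\gamma-\gamma^*$ is a combination of $e^{\pm10iT\varphi}$ with uniformly smooth amplitudes. So $\int g\,(\gamma-\gamma^*)$ is negligible by (i).

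*Order one.* The terms are $\lambda_ne_n(x_i)\int g\cos(n\varphi)(\gamma b_n-\gamma^*)$, where
$$\gamma b_n-\gamma^*=\gamma^*(\cos(\vartheta_n\zeta)-1)+(\gamma-\gamma^*)\cos\vartheta_n+\sqrt{2\gamma\gamma^*}\cos(U\varphi)\sin(\vartheta_n\zeta).$$
The first part vanishes unless $n>T$. The second vanishes unless $n<2T$, and then the frequencies are at least $8T$. Both are negligible by (i). The third is negligible by (ii).

*Order two.* Up to a factor $1/2$, the terms are
$$\lambda_n\lambda_me_n(x_i)e_m(x_{i'})\int g\cos(n\varphi)\cos(m\varphi)(\gamma b_nb_m-\gamma^*).$$
With $\kappa_{nm}=\cos((\vartheta_n-\vartheta_m)\zeta)-1$, direct multiplication gives
$$\begin{aligned}\gamma b_nb_m-\gamma^*={}&\gamma^*\kappa_{nm}+(\gamma-\gamma^*)\cos\vartheta_n\cos\vartheta_m\\&+\sqrt{2\gamma\gamma^*}\cos(U\varphi)\sin((\vartheta_n+\vartheta_m)\zeta)+\gamma^*\cos(2U\varphi)\sin(\vartheta_n\zeta)\sin(\vartheta_m\zeta).\end{aligned}$$
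The last two parts are negligible by (ii). The second vanishes unless $n,m<2T$. Its frequencies are then at least $6T$, so it is negligible by (i).

In the first part, $\kappa_{nm}=0$ unless $n\ne m$, $\max(n,m)>T$ and $\min(n,m)<2T$. By (i) we may discard the frequency $n+m$, and also the frequency $|n-m|$ when it is at least $T/2$. What remains is a bounded number of sums of the form
$$\sum_{1\le j<T/2}\int g\,\gamma^*R_j\cos(j\varphi)\,d\varphi,\qquad R_j=\sum_{T/2<n<2T}\lambda_n\lambda_{n+j}\,e_n(x_i)\,e_{n+j}(x_{i'})\,\kappa_{n,n+j}(\varphi).$$

For fixed $j\ge1$ and any real coefficients $a_n$,
$$\Big\|\sum_na_n\,e_n(x_i)\,e_{n+j}(x_{i'})\Big\|_2^2\le C\sum_na_n^2 .$$
For $i\ne i'$ this is orthogonality. For $i=i'$, the product is half the difference of two cosines, with frequencies $2nj+j^2$ and $n^2+(n+j)^2$. Each of these two families is orthogonal as $n$ varies.

Since $|\vartheta_n-\vartheta_{n+j}|\le\pi j/(2T)$, the function $\kappa_{n,n+j}$ and its first four derivatives are $O(j^2/T^2)$. Hence
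$$\sup_\varphi\|\partial_\varphi^pR_j(\cdot,\varphi)\|_2\le C\,\frac{j^2}{T^2}\,T^{-2k+1/2},\qquad p\le4 .$$
Integrate by parts four times and apply Minkowski's inequality. The $j$th integral then has $L^2$ norm in $x$ at most $Cj^{-2}T^{-2k-3/2}$. Summing over $j$ and applying Lemma 2 proves (A12). ∎
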